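\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\AG}{\mathtt{AG}}
\newcommand{\AC}{\mathtt{AC}}
\newcommand{\AP}{\mathtt{AP}}
\newcommand{\ST}{\mathtt{ST}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\out}{\mathtt{out}}
\newcommand{\nei}{\mathtt{nei}}
\newcommand{\suc}{\mathtt{suc}}
\newcommand{\lab}{\mathtt{label}}
\newcommand{\pS}{\mathtt{S}}
\newcommand{\pI}{\mathtt{I}}
\newcommand{\pD}{\mathtt{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\clo}[1]{\langle #1]}

\title{Eight kinds of equivalent models for generalized coalition logics,\\
and the cost of passing between them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\setlength{\parskip}{0.5em}

\begin{abstract}
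\noindent
Keeping or dropping seriality, independence of agents, and determinism gives eight coalition logics. Chen and Ju proved that seven kinds of models determine each of them. Their proof passes through trees that are usually infinite. We prove a finite and quantitative form of their theorem. Fix $n\geq2$ agents and start from a general concurrent game model with $N$ states. For six of the logics, there is an equivalent single-coalition-first model with $O(N)$ states. For the two logics having both independence and determinism, the worst case requires $2^{\Theta(N)}$ states, and $2^{N/2+O(\log N)}$ states when $n=2$. For clear models, we find the worst-case number of states up to a constant factor for six logics and up to a factor $O(N)$ for the other two. It is $2^{N+O(\log N)}$ without independence and $2^{nN+O(\log N)}$ with it, and the same bounds hold for the branching of tree-like models. For any finite number of agents, we also add alpha neighborhood models as an eighth kind, and extend the equivalence to the alternating-time $\mu$-calculus and to $\mathsf{ATL}^*$ with perfect recall.
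\end{abstract}

\section{Introduction}

\subsection{Eight coalition logics and their seven kinds of models}

Pauly's Coalition Logic \cite{Pau02} describes what groups of agents can enforce in one step. Its formula $\clo{C}\phi$ says that coalition $C$ has an available joint action all of whose outcomes satisfy $\phi$. The logics $\mathsf{ATL}$ and $\mathsf{ATL}^*$ and the alternating-time $\mu$-calculus \cite{AHK02} add long-term goals.

The standard models are serial ($\pS$), have independent agents ($\pI$), and are deterministic ($\pD$). Li and Ju \cite{LJa,LJb} made each assumption optional. This gives a logic for every $X$ in
\[
\ES=\{\epsilon,\ \pS,\ \pI,\ \pD,\ \pS\pI,\ \pS\pD,\ \pI\pD,\ \pS\pI\pD\}.
\]
Their models are called general concurrent game models, or \emph{grand-coalition-first} action models.

Chen and Ju \cite{CJ25} considered three successively narrower kinds of action models. In \emph{single-coalition-first} models, the outcome set of a joint action is the intersection of the outcome sets of its components. In \emph{clear} models, a transition reveals the action profile behind it. In \emph{tree-like} models, a state reveals its entire history. Each kind has a counterpart among actual neighborhood models. The main theorem of \cite{CJ25} says that, for every $X$, all seven kinds validate the same formulas of Coalition Logic.

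The proof is by unravelling. It does not say whether a finite model can be replaced by a finite model of a narrower kind, or how large the replacement has to be. The paper also asks about the language of $\mathsf{ATL}$ and about representation by alpha neighborhood models.

\subsection{Earlier results on passing between kinds of models}

In the standard case $\pS\pI\pD$, Goranko and Jamroga \cite{GJ04} proved the equivalence of concurrent game models, alternating transition systems, and effectivity models. Clear $\pS\pI\pD$-models occur as injective models in \cite{GJ04,AA15}. Laroussinie, Markey, and Oreiby \cite{LMO08} translate an explicitly given concurrent game structure into an alternating transition system in cubic time. Their input includes the transition table, whose size is not bounded by any function of the number of states.

Representation by alpha neighborhood models is known for $\pS\pI\pD$ \cite{Pau02,GJT13} and, by work of Shi and Wang, for $\pS\pD$ (see \cite[Section 3.3]{CJ25}). Chen, Ju, and \AA gotnes proved it for all eight classes with two agents \cite{CJA26a}, and for the four classes without independence with any finite number of agents \cite{CJA26b}. These results do not cover $\pI$ and $\pS\pI$ with three or more agents. The eight logics have also been extended to the language of $\mathsf{ATL}$; see \cite[Section 1.5]{CJA26a}.

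\subsection{Our work}

Fix $n\geq2$ agents. Throughout, constants in $O$, $\Omega$ and $\Theta$ depend only on $n$, and
\[
B=\binom{N}{\lfloor N/2\rfloor}=\Theta(2^N/\sqrt N).
\]
Suppose a formula is satisfiable in a grand-coalition-first $X$-model with $N$ states and any set of actions. Our main result, Theorem \ref{thm:main}, says that Table \ref{tab} gives the worst-case size needed to satisfy it in an $X$-model of a narrower kind.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l}
$X$ & single-coalition-first & clear or tree-like\\ \hline
$\epsilon$, $\pS$ & $\Theta(N)$ & $\Theta(NB)$\\
$\pD$, $\pS\pD$ & $\Theta(N)$ & $\Theta(N^{n-1}B)$\\
$\pI$, $\pS\pI$ & $\Theta(N)$ & $\Omega(B^n)$ and $O(NB^n)$\\
$\pI\pD$, $\pS\pI\pD$ & $\Omega(\sqrt B)$ and $O\big(N^2(n-2+\sqrt2)^N\big)$ & $\Theta(B^n)$
\end{tabular}
\caption{Worst-case sizes for fixed $n\geq2$, for action models and neighborhood models alike. Size means branching for tree-like models and number of states otherwise.}
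\label{tab}
\end{table}

Each upper bound comes from a transformation that preserves all formulas at once. Each lower bound is witnessed by formulas of Coalition Logic of modal depth one. In particular, single-coalition-first models cost only a constant factor under independence alone or determinism alone, but cost exponentially much under the two together.

We also strengthen the qualitative theorem, for all $X$ and all $n\geq1$ (Theorem \ref{thm:equiv}).
\begin{enumerate}
\item Alpha neighborhood models form an eighth equivalent kind. This completes the alpha representation of the eight classes.
\item The equivalence holds for the alternating-time $\mu$-calculus and for $\mathsf{ATL}^*$ with perfect recall.
\item The six kinds that are not tree-like remain equivalent when only finite models are allowed. For the $\mu$-calculus, this restriction does not change the logic.
\end{enumerate}
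The passage to richer languages uses standard arguments. The main work lies in the size bounds.

\paragraph{Structure of the paper}
\begin{itemize}
\item Section \ref{sec:settings} introduces the models and the languages.
\item Section \ref{sec:games} constructs games with prescribed powers and proves the alpha representation theorem.
\item Section \ref{sec:single} bounds the sizes of single-coalition-first models.
\item Section \ref{sec:clear} bounds the sizes of clear models.
\item Section \ref{sec:main} proves the two main theorems, and Section \ref{sec:end} lists what remains open.
\end{itemize}

\section{General settings}\label{sec:settings}

\subsection{Eight kinds of models}

Let $\AG=\{1,\dots,n\}$ be the set of agents and $\AP$ a countably infinite set of atomic propositions. Coalitions are subsets of $\AG$. We write $\pI\in X$ when the string $X$ contains $\pI$, and likewise for the other letters. An \emph{$X$-model} is a model with the properties listed in $X$. Every model has a nonempty set $\ST$ of states and a function $\lab:\ST\to\mathcal P(\AP)$. It is \emph{finite} if $\ST$ is finite.

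\begin{definition}[Action models \cite{CJ25}]
A \emph{grand-coalition-first action model} (kind 0) has a nonempty set $\AC$ of actions and a function $\out:\ST\times\AC^{\AG}\to\mathcal P(\ST)$. Elements of $\AC^{\AG}$ are \emph{profiles}. For $\sigma_C\in\AC^C$, put
\[
\out_C(s,\sigma_C)=\bigcup\{\out(s,\sigma)\mid\sigma_C\subseteq\sigma\}.
\]
If this set is nonempty, $\sigma_C$ is \emph{available} at $s$, and the set is a \emph{power} of $C$ at $s$. The set of \emph{successors} of $s$ is $\suc(s)=\out_\emptyset(s,\emptyset)$.

The model is \emph{serial} if every state has a successor. It is \emph{independent} if, at every state, the union of available joint actions of two disjoint coalitions is available. It is \emph{deterministic} if $|\out(s,\sigma)|\leq1$ always holds. Further, it is
\begin{itemize}
\item \emph{single-coalition-first} (kind 1) if $\out_C(s,\sigma_C)=\bigcap_{a\in C}\out_{\{a\}}(s,\sigma_C|_{\{a\}})$ whenever $C\neq\emptyset$;
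\item \emph{clear} (kind 3) if $\out(s,\sigma)\cap\out(s,\sigma')=\emptyset$ whenever $\sigma\neq\sigma'$;
\item \emph{tree-like} (kind 5) if there is a state $s_0$ such that every state ends exactly one sequence $(s_0,\sigma^1,s_1,\dots,\sigma^k,s_k)$ with $k\geq0$ and $s_j\in\out(s_{j-1},\sigma^j)$ for all $j$.
\end{itemize}
\end{definition}

A \emph{neighborhood model} assigns a family $\nei_C(s)\subseteq\mathcal P(\ST)$ to every coalition $C$ and state $s$. Its members are the \emph{powers} of $C$ at $s$.

\begin{definition}[Actual neighborhood models \cite{CJ25}]
A neighborhood model is \emph{single-coalition-first} (kind 2) if the following hold at every $s$, where $\suc(s)=\bigcup\nei_\emptyset(s)$. All powers are nonempty, and $|\nei_\emptyset(s)|\leq1$. Each $\nei_{\{a\}}(s)$ has union $\suc(s)$. For $C\neq\emptyset$, the powers of $C$ are the nonempty sets $\bigcap_{a\in C}Y_a$ with $Y_a\in\nei_{\{a\}}(s)$.

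Such a model is \emph{clear} (kind 4) if each $\nei_{\{a\}}(s)$ partitions $\suc(s)$. It is \emph{tree-like} (kind 6) if there is a state $s_0$ such that, for each $a$, every state ends exactly one sequence $(s_0,Y_1,s_1,\dots,Y_k,s_k)$ with $s_j\in Y_j\in\nei_{\{a\}}(s_{j-1})$ for all $j$. It is \emph{serial} if no $\nei_C(s)$ is empty, \emph{independent} if powers of disjoint coalitions at a state always meet, and \emph{deterministic} if all powers of $\AG$ are singletons.
\end{definition}

We use the following results from Sections 4--7 of \cite{CJ25}.

\begin{fact}\label{fact:CJ}
Let $X\in\ES$.
\begin{enumerate}[label=(\arabic*)]
\item Models of kind 5 are of kind 3, and models of kind 3 are of kind 1.
\item For $i\in\{1,3,5\}$, the $X$-models of kind $i+1$ are exactly the neighborhood models having the same states, labels and powers as some $X$-model of kind $i$.
\item The unravelling of an $X$-model of kind 0 from a state $s$ is an $X$-model of kind 5. Its states are the sequences $\pi=(s,\sigma^1,s_1,\dots,\sigma^k,s_k)$ as above, labeled as their last states $h(\pi)$. Its outcome function is $\out'(\pi,\sigma)=\{(\pi,\sigma,t)\mid t\in\out(h(\pi),\sigma)\}$, and $h[\out'_C(\pi,\sigma_C)]=\out_C(h(\pi),\sigma_C)$.
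\end{enumerate}
\end{fact}

\begin{definition}[Alpha neighborhood models]\label{def:alpha}
A neighborhood model is an \emph{admissible alpha neighborhood model} (kind 7) if, at every $s$:
\begin{enumerate}[label=(A\arabic*),leftmargin=3.3em]
\item each $\nei_C(s)$ is closed under supersets and does not contain $\emptyset$;
\item $\nei_C(s)\subseteq\nei_D(s)$ whenever $C\subseteq D$;
\item if $\nei_{\AG}(s)\neq\emptyset$, then $\nei_\emptyset(s)$ has a least element $\suc(s)$, and $Y\in\nei_C(s)$ implies $Y\cap\suc(s)\in\nei_C(s)$.
\end{enumerate}
If $\nei_{\AG}(s)=\emptyset$, put $\suc(s)=\emptyset$. The model is \emph{serial} if $\suc(s)$ is never empty. It is \emph{independent} if $Y\in\nei_C(s)$ and $Y'\in\nei_D(s)$ imply $Y\cap Y'\in\nei_{C\cup D}(s)$ for disjoint $C,D$. It is \emph{deterministic} if $\{t\}\in\nei_{\AG}(s)$ for all $s$ and $t\in\suc(s)$.
\end{definition}

These conditions are variants of the familiar ones in \cite{Pau02,GJT13}. In a model of any kind, $C$ \emph{forces} $Y\subseteq\ST$ at $s$ if $Y$ includes a power of $C$ at $s$. A state without successors is \emph{terminal}. The \emph{size} of a model of kind 5 or 6 is its branching, $\sup_s|\suc(s)|$. For the other kinds, size means $|\ST|$.

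\subsection{Languages}

\begin{definition}[The languages $\Phi\subseteq\Phi^\mu\subseteq\Phi^+$]
The language $\Phi^+$ is given by
\[
\phi::=\top\mid p\mid\neg\phi\mid(\phi\wedge\phi)\mid\clo{C}\phi\mid\mu p.\phi\mid\clo{C}_L(\phi_1,\dots,\phi_k).
\]
In the \emph{path modality} $\clo{C}_L$, $L$ is any set of finite or infinite words over $\{0,1\}^k$. In $\mu p.\phi$, free occurrences of $p$ must be under an even number of negations and outside all path modalities. Omitting path modalities gives $\Phi^\mu$, the alternating-time $\mu$-calculus. Omitting $\mu$ as well gives $\Phi$, the language of Coalition Logic.
\end{definition}

The formula $\clo{C}\phi$ holds at $s$ if $C$ forces the truth set of $\phi$ at $s$. Atoms, Boolean connectives and least fixed points have their usual meanings.

A \emph{strategy} $f$ for $C$ assigns to every finite sequence of states with a nonterminal last state a set that $C$ forces at that state. A \emph{play} of $f$ is a sequence $s_0s_1\cdots$ with $s_{j+1}\in f(s_0\cdots s_j)$ that is infinite or ends in a terminal state. The formula $\clo{C}_L(\phi_1,\dots,\phi_k)$ holds at $s$ if $C$ has a strategy such that, along each of its plays from $s$, the truth values of $\phi_1,\dots,\phi_k$ spell a word in $L$.

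Shrinking the chosen sets to powers only removes plays. So, in action models, strategies may equally well choose available joint actions. Thus $\Phi^+$ contains $\mathsf{ATL}$ and $\mathsf{ATL}^*$ with perfect recall, under any reading of the temporal operators on finite plays.

\subsection{Morphisms}

\begin{definition}[Morphisms and splittings]
Let $\M'$ and $\M$ be models of any kinds. A \emph{morphism} is a label-preserving map $h:\ST'\to\ST$ such that, for all $C$, $s'$ and $Y\subseteq\ST$, $C$ forces $h^{-1}[Y]$ at $s'$ if and only if $C$ forces $Y$ at $h(s')$.

A \emph{$k$-fold splitting} of $\M$ is a model on $\ST\times\{1,\dots,k\}$ whose projection onto $\ST$ is a morphism.
\end{definition}

The map $h$ of Fact \ref{fact:CJ}(3) is a morphism. The next lemma is the usual invariance under alternating bisimulation \cite{AHKV98}, adapted to our setting.

\begin{lemma}\label{lem:inv}
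If $h$ is a morphism from $\M'$ to $\M$ and $\phi\in\Phi^+$, then $\M',s'\Vdash\phi$ if and only if $\M,h(s')\Vdash\phi$.
\end{lemma}

\begin{proof}
We use induction on $\phi$, for all morphisms at once. The cases of $\Phi$ are immediate.

For $\mu p.\psi$, note that $h$ remains a morphism when $p$ is reinterpreted as $U$ in $\M$ and as $h^{-1}[U]$ in $\M'$. Since $h^{-1}$ commutes with unions, it takes each ordinal approximant of the fixed point in $\M$ to the corresponding approximant in $\M'$.

For path modalities, note that $s'$ is terminal if and only if $h(s')$ is. Given a strategy $f$ in $\M$, put $f'(\pi')=h^{-1}[f(h\pi')]$. Every play of $f'$ maps to a play of $f$. Conversely, given $f'$ and $s'$, we define $f$ together with a lift $\pi'$ of every finite sequence $\pi$ that starts at $h(s')$ and follows $f$. The lift of $h(s')$ is $s'$. If $\pi$ has lift $\pi'$ and ends in a nonterminal state, put $f(\pi)=h[f'(\pi')]$. This set is forced, since its preimage includes $f'(\pi')$. For $t\in f(\pi)$, choose a preimage $t'\in f'(\pi')$ and lift $\pi t$ to $\pi't'$. Define $f$ arbitrarily elsewhere. Every play of $f$ from $h(s')$ is the image of a play of $f'$ from $s'$. In both directions, corresponding plays spell the same word by the inductive hypothesis.
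\end{proof}

\section{Games with prescribed powers}\label{sec:games}

\subsection{Power systems and games}

\begin{definition}[Power systems]
An \emph{$X$-system} over a nonempty set $W$ assigns to every coalition $C$ a family $E(C)$ of nonempty subsets of $W$, closed under supersets within $W$, such that:
\begin{itemize}
\item $E(\emptyset)=\{W\}$, and $E(C)\subseteq E(D)$ whenever $C\subseteq D$;
\item if $\pI\in X$, then $Y\in E(C)$ and $Y'\in E(D)$ imply $Y\cap Y'\in E(C\cup D)$ for disjoint $C,D$;
\item if $\pD\in X$, then $E(\AG)$ contains all singletons of $W$.
\end{itemize}
\end{definition}

At a nonterminal state $s$ of an $X$-model of kind 7, the powers included in $\suc(s)$ form an $X$-system $E_s$ over $\suc(s)$. By (A1) and (A3), $C$ forces $Y$ at $s$ if and only if $Y\cap\suc(s)\in E_s(C)$.

\begin{definition}[Games, width and multiplicity]
A \emph{game} over $W$ consists of nonempty action sets $A_1,\dots,A_n$ and a function $o:\prod_aA_a\to\mathcal P(W)$. It is an \emph{$X$-game} if no $o(\sigma)$ is empty in case $\pI\in X$, and no $o(\sigma)$ has more than one element in case $\pD\in X$. Write $o(\sigma_C)$ for the union of the sets $o(\sigma)$ with $\sigma_C\subseteq\sigma$. The game \emph{realizes} $E$ if, for every $C$, $E(C)$ consists of the subsets of $W$ that include a nonempty $o(\sigma_C)$.

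A \emph{box} is a product $\prod_aP^a$ with $P^a\subseteq A_a$. The \emph{fiber} of $y\in W$ is $\{\sigma\mid y\in o(\sigma)\}$. The game has \emph{width} at most $k$ if every fiber is a disjoint union of at most $k$ boxes. It has \emph{multiplicity} at most $k$ if every fiber has at most $k$ elements.
\end{definition}

\begin{lemma}[From games to models]\label{lem:split}
Let $\M$ be an $X$-model of kind 7. For every nonterminal $s$, let $G_s$ be an $X$-game realizing $E_s$.
\begin{enumerate}[label=(\arabic*)]
\item Some $X$-model of kind 0 has the same states, labels and forced sets as $\M$.
\item If all $G_s$ have width at most $k$, some $X$-model of kind 1 is a $k$-fold splitting of $\M$.
\item If all $G_s$ have multiplicity at most $k$, some $X$-model of kind 3 is a $k$-fold splitting of $\M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\AC$ be a nonempty set containing the actions of all the games. Extend the function $o_s$ of $G_s$ by $\emptyset$ to all other profiles, and let $o_s$ be constantly $\emptyset$ for terminal $s$.

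(1) Put $\out(s,\sigma)=o_s(\sigma)$. The forced sets are as required, and seriality and determinism hold if $X$ lists them. If $\pI\in X$, the joint actions of $C$ available at a nonterminal $s$ are exactly the tuples of actions of its members in $G_s$. This gives independence.

(2) Partition the fiber of $y$ in $G_s$ into nonempty boxes $P_{s,y,j}=\prod_aP^a_{s,y,j}$, with $j$ ranging over a subset of $\{1,\dots,k\}$. Label $(s,i)$ as $s$, and put
\[
\out((s,i),\sigma)=\{(y,j)\mid\sigma\in P_{s,y,j}\}.
\]
Since the boxes are nonempty,
\[
\out_C((s,i),\sigma_C)=\{(y,j)\mid P_{s,y,j}\text{ is defined, and }\sigma_C(a)\in P^a_{s,y,j}\text{ for all }a\in C\}.
\]
Hence the model is single-coalition-first. The displayed set projects onto $o_s(\sigma_C)$. So the projection is a morphism, and availability is as in (1). Determinism is preserved because the boxes of a fiber are disjoint.

(3) Apply the same construction with one-element boxes. Then, at any state, $(y,j)$ is an outcome of at most one profile.
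\end{proof}

\subsection{Two games realizing a power system}

Fix an $X$-system $E$ over $W$. If $W$ is finite, let $E^0(C)$ be the set of minimal members of $E(C)$. Otherwise, let $E^0(C)=E(C)$. By Sperner's theorem, $|E^0(C)|\leq B$ when $|W|\leq N$.

The \emph{leader} of a nonempty coalition is its least member. Agent $a$ has three sorts of \emph{moves}:
\begin{itemize}
\item to \emph{pass};
\item to \emph{demand} a set $Y\in E^0(C)$ on behalf of a coalition $C$ that $a$ leads;
\item to \emph{support} a coalition $C$ that contains $a$ and has another leader.
\end{itemize}
In the last two cases, the move \emph{names} $C$.

Let $m$ be a tuple of moves, one for each member of a coalition $D$. A nonempty $C\subseteq D$ is \emph{formed} in $m$ if all its members name it. Let $Z(m)$ be the intersection of $W$ and the sets demanded by the leaders of formed coalitions. If $\pI\in X$, every $m$ is \emph{legal}. If $\pI\notin X$, $m$ is legal when at most one coalition is named in it.

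\begin{fact}\label{fact:Z}
Let $D$ be a coalition.
\begin{enumerate}[label=(\arabic*)]
\item If $m$ is a legal tuple for $D$, then $Z(m)\in E(D)$.
\item Every member of $E(D)$ includes $Z(m)$ for some legal tuple $m$ for $D$.
\item Restrictions of legal tuples are legal. Extending $m$ can only shrink $Z(m)$. Extending it by passes changes neither $Z(m)$ nor legality.
\end{enumerate}
\end{fact}

\begin{proof}
Formed coalitions are pairwise disjoint subsets of $D$, and there is at most one if $\pI\notin X$. So (1) follows from the definition of $X$-systems. For (2) with $D\neq\emptyset$, let all members name $D$, the leader demanding a suitable member of $E^0(D)$. For $D=\emptyset$, use the empty tuple. Item (3) is immediate.
\end{proof}

\begin{definition}[The game for $\pD\notin X$]\label{def:G1}
The actions are the moves. Put $o(m)=Z(m)$ if $m$ is legal, and $o(m)=\emptyset$ otherwise.
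\end{definition}

For $\pD\in X$, we need to select a single outcome. Every passing agent now also casts a \emph{ballot}. If someone passes, the ballots determine a \emph{candidate} $w\in W$. We use one of two rules.
\begin{itemize}
\item \emph{The dictator rule.} A ballot consists of a number in $\{0,\dots,n-1\}$ and an element of $W$. Let $a_0<\dots<a_{r-1}$ be the passing agents, and $j$ the sum of their numbers modulo $r$. The candidate is the element chosen by $a_j$, the \emph{dictator}.
\item \emph{The sum rule}, for finite $W$. Identify $W$ with a cyclic group. A ballot is an element of $W$, and the candidate is the sum of the ballots.
\end{itemize}
Under either rule, any passing agent can make any element the candidate by changing only its own ballot.

\begin{definition}[The game for $\pD\in X$]\label{def:G2}
Fix one of the rules. If $\pI\in X$, also fix a \emph{default} $\delta(m)\in Z(m)$ for every tuple $m$ for $\AG$. The actions are the moves, passes being accompanied by ballots. Let $\sigma$ be a profile with underlying moves $m$. If $m$ is legal, someone passes, and the candidate $w$ lies in $Z(m)$, put $o(\sigma)=\{w\}$. Otherwise, put $o(\sigma)=\{\delta(m)\}$ if $\pI\in X$, and $o(\sigma)=\emptyset$ if $\pI\notin X$.
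\end{definition}

\begin{lemma}\label{lem:realize}
The games of Definitions \ref{def:G1} and \ref{def:G2} are $X$-games realizing $E$, whatever rule and defaults are used.
\end{lemma}

\begin{proof}
They are $X$-games by construction and Fact \ref{fact:Z}(1). Let $\sigma_D$ be a joint action with underlying moves $m$. In the second game, assume first that $D\neq\AG$.

By Fact \ref{fact:Z}(3), $o(\sigma_D)$ is empty if $m$ is illegal, and is included in $Z(m)$ otherwise. Suppose $m$ is legal, and let all agents outside $D$ pass. In the first game, the outcome set is then $Z(m)$. In the second, one of these agents can make any element of $Z(m)$ the candidate, and thus the outcome. Hence $o(\sigma_D)=Z(m)$, and Fact \ref{fact:Z}(1) and (2) give the claim for $D$.

It remains to treat $\AG$ in the second game. The nonempty outcome sets are singletons, and all singletons occur when everyone passes. Since $\pD\in X$, they generate $E(\AG)$.
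\end{proof}

The \emph{pattern} of a profile records, for each agent, that it passes or which coalition it names. There are $q=(2^{n-1}+1)^n$ patterns, a number independent of $W$. The profiles with a given pattern form a box. The pattern determines legality and the formed coalitions.

\paragraph{Remarks}
Forming coalitions by unanimous announcements and selecting a dictator by modular addition are classical devices \cite{Mou83,Pel98,Pau02}. For our bounds, it matters that only leaders announce sets. The game then never has to compare two announced sets, and the condition $y\in Z(m)$ defines a box within each pattern.

\subsection{Representation of grand-coalition-first action models by alpha neighborhood models}

\begin{theorem}[Alpha representation]\label{thm:alpha}
Let $n\geq1$ and $X\in\ES$. A neighborhood model is an $X$-model of kind 7 if and only if its powers are exactly the forced sets of some $X$-model of kind 0 with the same states and labels.
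\end{theorem}

\begin{proof}
From left to right, use Lemmas \ref{lem:split}(1) and \ref{lem:realize}.

Conversely, consider the forced sets of an $X$-model of kind 0. (A1) is clear. An available $\sigma_C$ extends to an available profile. The restriction of this profile to $D\supseteq C$ is available, and its outcomes are among those of $\sigma_C$. This gives (A2). At a nonterminal $s$, $\suc(s)$ is the only power of $\emptyset$ and includes all powers, which gives (A3). Seriality transfers directly. Independence transfers because every outcome of $\sigma_C\cup\sigma_D$ is an outcome of both $\sigma_C$ and $\sigma_D$. In a deterministic model, every successor is the only outcome of some profile.
\end{proof}

Consequently, Lemma \ref{lem:split} applies to models of kind 0 too. The theorem also supplies the formulas for our lower bounds. Let $E$ be an $X$-system over $W=\{1,\dots,N\}$. Take distinct atoms $p_1,\dots,p_N$, and write $p_Y=\bigvee_{t\in Y}p_t$. Let $\chi_E\in\Phi$ be the conjunction of the following formulas:
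\begin{itemize}
\item $\clo{\emptyset}\theta$, where $\theta$ says that exactly one of $p_1,\dots,p_N$ holds;
\item $\clo{C}p_Y$, for all $C$ and $Y\in E(C)$;
\item $\neg\clo{C}p_Y$, for all $C$ and $Y\subseteq W$ with $Y\notin E(C)$.
\end{itemize}

\begin{fact}\label{fact:chi}
The formula $\chi_E$ is satisfiable in an $X$-model of kind 0 with $N$ states. If it holds at a state $s$ of an action model, there is a map $c:\suc(s)\to W$ such that, for every $C$:
\begin{enumerate}[label=(\arabic*)]
\item $c[P]\in E(C)$ for every power $P$ of $C$ at $s$;
\item every $Y\in E(C)$ includes $c[P]$ for some such $P$, with equality if $Y$ is minimal.
\end{enumerate}
In particular, $|\suc(s)|\geq N$.
\end{fact}

\begin{proof}
For satisfiability, take $W$ as the set of states, label $t$ by $\{p_t\}$, put $E$ at every state, and apply Theorem \ref{thm:alpha}. For the rest, let $c(u)$ be the unique $t$ such that $p_t$ holds at $u$. The negative conjuncts give (1). The positive ones, together with (1), give (2). Item (1) for $C=\emptyset$ shows that $c$ is onto.
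\end{proof}

\section{The size of single-coalition-first models}\label{sec:single}

\subsection{A constant factor suffices for six logics}

\begin{theorem}\label{thm:linear}
Suppose $X$ does not contain both $\pI$ and $\pD$. Every $X$-model of kind 0, finite or infinite, has a $qn^n$-fold splitting that is an $X$-model of kind 1.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:split}(2), it suffices to bound the width of our games. Let $y\in W$.

Assume $\pD\notin X$. Within a legal pattern, a profile is in the fiber of $y$ if and only if each leader of a formed coalition demands a set containing $y$. This defines a box. Illegal patterns contribute nothing, so the width is at most $q$.

Assume $\pD\in X$ and $\pI\notin X$, and use the dictator rule. Only legal patterns with a passing agent contribute. Fix such a pattern and the numbers on the ballots, which can be done in at most $qn^n$ ways. This fixes the dictator. A profile is now in the fiber of $y$ if and only if the preceding condition on leaders holds and the dictator chooses $y$. This again defines a box.
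\end{proof}

\subsection{An upper bound under independence and determinism}

When $\pI,\pD\in X$, a rejected candidate has to be replaced by a default. We need defaults that can be described by few boxes. For $n\geq2$, put $\rho=n-2+\sqrt2$.

\begin{lemma}\label{lem:partition}
Let $n\geq2$ and let $W$ be finite. Let $A_1,\dots,A_n$ be nonempty sets and $Y_a:A_a\to\mathcal P(W)$ maps such that $\bigcap_aY_a(m_a)\neq\emptyset$ for all $m\in\prod_aA_a$. One can choose $\delta(m)\in\bigcap_aY_a(m_a)$ so that each $\delta^{-1}(y)$ is a disjoint union of at most $\rho^{|W|}$ boxes.
\end{lemma}

\begin{proof}
Assume $n=2$. Order $W$ linearly, and divide it into two parts $W_1,W_2$ of size at most $\lceil|W|/2\rceil$. For $u\subseteq W_1$ and $v\subseteq W_2$, call $(u,v)$ \emph{marked} if
\[
Y_1(m'_1)\subseteq u\cup(W_2\setminus v)\quad\text{for some }m'_1\in A_1.
\]
Given $m$, let $u=Y_1(m_1)\cap W_1$ and $v=Y_2(m_2)\cap W_2$.
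\begin{itemize}
\item If $(u,v)$ is marked, then $Y_2(m_2)$ meets $u\cup(W_2\setminus v)$ by the hypothesis. It misses $W_2\setminus v$, so it meets $u$. Put $\delta(m)=\min(Y_2(m_2)\cap u)\in W_1$.
\item If $(u,v)$ is not marked, then $Y_1(m_1)\not\subseteq u\cup(W_2\setminus v)$, so $Y_1(m_1)$ meets $v$. Put $\delta(m)=\min(Y_1(m_1)\cap v)\in W_2$.
\end{itemize}
For $y\in W_1$, $\delta^{-1}(y)$ is the disjoint union, over the sets $u\subseteq W_1$ containing $y$, of
\[
\{m_1\mid Y_1(m_1)\cap W_1=u\}\times\{m_2\mid(u,Y_2(m_2)\cap W_2)\text{ is marked},\ y=\min(Y_2(m_2)\cap u)\}.
\]
For $y\in W_2$, it is the disjoint union, over the sets $v\subseteq W_2$ containing $y$, of
\[
\{m_1\mid(Y_1(m_1)\cap W_1,v)\text{ is unmarked},\ y=\min(Y_1(m_1)\cap v)\}\times\{m_2\mid Y_2(m_2)\cap W_2=v\}.
\]
Either union has at most $2^{\lceil|W|/2\rceil-1}\leq2^{|W|/2}$ terms.

Assume $n>2$. Given $(m_3,\dots,m_n)$, record for every $t\in W$ the least $a\geq3$ with $t\notin Y_a(m_a)$, or that there is none. The tuples with a given record form a product set. The record determines $V=\bigcap_{a\geq3}Y_a(m_a)$, and at most $(n-2)^{|W|-|V|}$ records give the same $V$. For each record that occurs, $Y_1(m_1)\cap V$ and $Y_2(m_2)\cap V$ always meet, so we can define $\delta$ by the two-agent case over $V$. The number of boxes for $y$ is at most
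\[
\sum_{V\subseteq W}(n-2)^{|W|-|V|}\,2^{|V|/2}=\rho^{|W|}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:IDupper}
Let $n\geq2$ and $\pI,\pD\in X$. Every $X$-model of kind 0 with at most $N$ states has an $O(N\rho^N)$-fold splitting that is an $X$-model of kind 1.
\end{theorem}

\begin{proof}
Use Definition \ref{def:G2} with the dictator rule. We choose the defaults separately for each pattern. Let $A_a$ be the set of moves of $a$ that fit the pattern. Let $Y_a(m_a)$ be the demanded set if $a$ leads a formed coalition, and $W$ otherwise. Then $\bigcap_aY_a(m_a)=Z(m)\neq\emptyset$. Choose $\delta$ by Lemma \ref{lem:partition}.

If nobody passes, the outcome is $\delta(m)$, and the pattern contributes at most $\rho^N$ boxes to each fiber. Otherwise, divide the pattern into at most $n^nN(n+1)$ boxes by fixing the numbers on the ballots, the element $w$ chosen by the dictator, and the least $a$ with $w\notin Y_a(m_a)$, or that there is none. On each of these boxes, the outcome is either always $w$ or always $\delta(m)$. Intersections of boxes are boxes, so each of them contributes at most $\rho^N$ boxes to each fiber. The width is thus at most $qn^n(n+1)N\rho^N$. Apply Lemma \ref{lem:split}(2).
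\end{proof}

\subsection{A lower bound under independence and determinism}

\begin{theorem}\label{thm:IDlower}
Let $n,N\geq2$. There is an $\pS\pI\pD$-system $E$ over $W=\{1,\dots,N\}$ such that, in every $\pI\pD$-model of kind 1, a state satisfying $\chi_E$ has at least $\sqrt{B/2}-1$ successors.
\end{theorem}

\begin{proof}
Let $\mathcal F$ be one of the $2^B-1$ nonempty families of $\lfloor N/2\rfloor$-element subsets of $W$. Let $\mathcal F^\uparrow$ consist of the subsets of $W$ that include a member of $\mathcal F$, and $\mathcal F^*$ of those that meet every member. Define
\[
E_{\mathcal F}(C)=
\begin{cases}
\{W\}&\text{if }1,2\notin C,\\
\mathcal F^\uparrow&\text{if }1\in C\text{ and }2\notin C,\\
\mathcal F^*&\text{if }1\notin C\text{ and }2\in C,\\
\mathcal P(W)\setminus\{\emptyset\}&\text{if }1,2\in C.
\end{cases}
\]
Every member of $\mathcal F^\uparrow$ meets every member of $\mathcal F^*$, so this is an $\pS\pI\pD$-system.

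Suppose $\chi_{E_{\mathcal F}}$ holds at a state $s$ with finitely many successors in an $\pI\pD$-model of kind 1. Take $c$ from Fact \ref{fact:chi}. Let $H\subseteq\mathbb F_2^{\suc(s)}$ be the affine hull of the indicator vectors of the powers of agent 1 at $s$. We claim that, for all $Y\subseteq W$,
\begin{equation}\label{eq:span}
Y\in\mathcal F^\uparrow\iff\text{some vector in $H$ has its support in }c^{-1}[Y].
\end{equation}
From left to right, use Fact \ref{fact:chi}(2). Now assume $Y\notin\mathcal F^\uparrow$. Then $W\setminus Y\in\mathcal F^*$. Hence $\AG\setminus\{1\}$ has a power $Q$ at $s$ disjoint from $c^{-1}[Y]$. Let $P$ be any power of agent 1 at $s$. The model is single-coalition-first, so $P\cap Q$ is the outcome set of a profile. By independence and determinism, $|P\cap Q|=1$. Thus the equation $\sum_{u\in Q}x_u=1$ holds for the vectors generating $H$, and therefore for every $x\in H$. So the support of every $x\in H$ meets $Q$. This proves (\ref{eq:span}).

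By (\ref{eq:span}), the pair $(c,H)$ determines $\mathcal F$. Suppose every $\chi_{E_{\mathcal F}}$ can be satisfied in this way with at most $\ell$ successors. Then $\ell\geq N$. On $j$ numbered successors, there are $N^j$ maps $c$. There are at most $2^{j(j+1)}$ nonempty affine subspaces, since each is the hull of $j+1$ vectors, with repetitions allowed. Therefore
\[
2^B-1\leq\ell N^\ell2^{\ell(\ell+1)}\leq2^{2\ell(\ell+1)}.
\]
It follows that $B\leq2\ell(\ell+1)+1\leq2(\ell+1)^2$, so $\ell\geq\sqrt{B/2}-1$.
\end{proof}

\paragraph{Remarks}
Finding a common element of sets that are guaranteed to meet is the monotone Karchmer--Wigderson game \cite{KW90}; multiparty versions are studied in \cite{KP20}. The proof of Theorem \ref{thm:IDlower} adapts two known arguments: the passage from rectangle partitions to monotone span programs \cite{Raz90,Gal01}, and the counting bound for span programs. Nir \cite{Nir26} recently matched the counting bound, by giving linear secret-sharing schemes with at most $2^{\lceil N/2\rceil-1}+1$ field elements per share for all $N$-party access structures. The two-agent case of Lemma \ref{lem:partition} is a counterpart of that theorem for partitions, and the upper exponent $N/2$ should be credited to Nir. We gave a proof because we need the partition itself.

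An alternating transition system becomes an $\pS\pI\pD$-model of kind 2 when its moves at each state are restricted to the successors of that state. So some concurrent game structures with $N$ states have no equivalent alternating transition system with fewer than $\sqrt{B/2}-1$ states, even for two agents. This agrees with \cite{LMO08}, because their transition tables are exponentially large.

\section{The size of clear models}\label{sec:clear}

In this section, $n\geq2$. Note that $N\leq B$.

\subsection{Upper bounds}

\begin{theorem}\label{thm:clearupper}
Every $X$-model of kind 0 with at most $N$ states has a $k$-fold splitting that is an $X$-model of kind 3, where:
\begin{enumerate}[label=(\arabic*)]
\item $k=qB$ if $X\in\{\epsilon,\pS\}$;
\item $k=qN^{n-2}B$ if $X\in\{\pD,\pS\pD\}$;
\item $k=qB^n$ if $X\in\{\pI,\pS\pI\}$;
\item $k=O(B^n/N)$ if $X\in\{\pI\pD,\pS\pI\pD\}$.
\end{enumerate}
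\end{theorem}

\begin{proof}
By Lemma \ref{lem:split}(3), it suffices to bound the multiplicity of our games over sets $W$ with $|W|\leq N$. When $\pD\in X$, we use the sum rule. Consider a pattern in which $d$ agents demand and $r$ agents pass. It admits at most $B^d$ tuples of moves. If $\pI\notin X$ and the pattern is legal, then $d\leq1$. This gives (1) and (3).

(2) A profile with outcome $y$ has a legal pattern, has $r\geq1$, and has ballots summing to $y$. So each pattern contributes at most $B^dN^{r-1}$ profiles to the fiber. Since $d\leq1$, $d+r\leq n$ and $N\leq B$, this is at most $N^{n-2}B$.

(4) Patterns with $d<n$ contain at most $qNB^{n-1}$ profiles in total. In every other profile, each agent $a$ demands a set $Y_a$. Such a profile is just a tuple $m$ of moves, its outcome is $\delta(m)$, and $Z(m)\supseteq\bigcap_aY_a$. Put $\eta=2^{-n-1}$. Call the profile \emph{poor} if $|\bigcap_aY_a|<\eta N$, and \emph{rich} otherwise.

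Embed $W$ in a set of size $N$. The size of the intersection of $n$ independent uniformly random subsets of this set is binomially distributed with mean $2\eta N$. By Hoeffding's inequality, it is below $\eta N$ with probability at most $e^{-2\eta^2N}$. So at most $q2^{nN}e^{-2\eta^2N}$ profiles are poor.

There are at most $qB^n$ rich profiles. Go through them in any order, letting $\delta(m)$ be an element of $Z(m)$ that has so far been used least often. Since $|Z(m)|\geq\eta N$, this element has been used at most $qB^n/(\eta N)$ times before. Choose all other defaults arbitrarily. The multiplicity is at most
\[
qNB^{n-1}+q2^{nN}e^{-2\eta^2N}+\frac{qB^n}{\eta N}+1.
\]
Since $B=\Theta(2^N/\sqrt N)$, this is $O(B^n/N)$.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{thm:clearlower}
Let $N\geq2$ and $k=\lfloor N/2\rfloor$. There are $\pS\pI\pD$-systems $E$ and $E'$ over $W=\{1,\dots,N\}$ such that, for every state $s$ of a model of kind 3:
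\begin{enumerate}[label=(\arabic*)]
\item if $s$ satisfies $\chi_E$, then $|\suc(s)|\geq kB$;
\item if $s$ satisfies $\chi_E$ and the model is deterministic, then $|\suc(s)|\geq k^{n-1}B$;
\item if $s$ satisfies $\chi_{E'}$ and the model is independent, then $|\suc(s)|\geq(B/2)^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $E(\AG)$ consist of all nonempty subsets of $W$. For $C\neq\AG$, put $E(C)=\{Y\subseteq W\mid|Y|\geq k\}$ if $1\in C$, and $E(C)=\{W\}$ otherwise. Of two disjoint coalitions, one omits agent 1, so $E$ is an $\pS\pI\pD$-system.

(1) The family $E(\{1\})$ has $B$ minimal members. By Fact \ref{fact:chi}, agent 1 has at least $B$ available actions at $s$, each with at least $k$ outcomes. The model is clear, so their outcome sets are pairwise disjoint.

(2) Fix an available action of agent 1, and let $T$ be the set of available profiles extending it. Let $\sigma\in T$ and $b\neq1$. By Fact \ref{fact:chi}(1), the restriction of $\sigma$ to $\AG\setminus\{b\}$ has at least $k$ outcomes. By determinism, at least $k$ members of $T$ agree with $\sigma$ outside $b$.

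Thus $T$ is a nonempty subset of an $(n-1)$-dimensional grid, and each axis-parallel line meeting $T$ contains at least $k$ of its points. Such a set has at least $k^{n-1}$ points, by induction on the dimension: the last coordinate takes at least $k$ values, and each corresponding slice has the same property. Hence there are at least $k^{n-1}B$ available profiles. Their outcomes are distinct, since the model is clear.

(3) Put $j=\lfloor(N-1)/2\rfloor$. Let $E'(\emptyset)=\{W\}$, and let $E'(\AG)$ consist of all nonempty subsets of $W$. Let $E'(\{a\})$ consist of the sets containing $N$ and at least $j$ other elements. For the remaining $C$, let $E'(C)$ consist of all sets containing $N$. Every set assigned to a proper coalition contains $N$, so $E'$ is an $\pS\pI\pD$-system.

By Fact \ref{fact:chi}(2), every agent has at least $\binom{N-1}{j}\geq B/2$ available actions at $s$. By independence, all their combinations are available. Since the model is clear, these profiles have pairwise disjoint nonempty outcome sets.
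\end{proof}

\section{The eight kinds of models are equivalent, within the stated sizes}\label{sec:main}

\subsection{Equivalence}

We use the finite model property of coalgebraic $\mu$-calculi, due to Fontaine, Leal, and Venema \cite{FLV10}: for a set functor $T$ with monotone predicate liftings, every formula of the associated $\mu$-calculus that is satisfiable in a $T$-coalgebra is satisfiable in a finite one. It is needed only for item (3) below.

\begin{theorem}[Eight kinds of equivalent models]\label{thm:equiv}
Let $n\geq1$, $X\in\ES$ and $\phi\in\Phi^+$.
\begin{enumerate}[label=(\arabic*)]
\item The statements ``$\phi$ is valid in all $X$-models of kind $i$'', for $0\leq i\leq7$, are equivalent.
\item The statements ``$\phi$ is valid in all finite $X$-models of kind $i$'', for $i\in\{0,1,2,3,4,7\}$, are equivalent.
\item If $\phi\in\Phi^\mu$, the statements in (1) are equivalent to those in (2).
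\end{enumerate}
\end{theorem}

\begin{proof}
We argue about satisfiability, using Lemma \ref{lem:inv} throughout. By Fact \ref{fact:CJ}(2) and Theorem \ref{thm:alpha}, kinds 2, 4, 6 and 7 are interchangeable with kinds 1, 3, 5 and 0, respectively, with the same states and successors. By Fact \ref{fact:CJ}(1), kinds 5, 3, 1 and 0 form an increasing chain.

For (1), unravelling leads from kind 0 back to kind 5, as in \cite{CJ25}. For (2), the games of Lemma \ref{lem:realize} are finite when $W$ is finite. So Lemma \ref{lem:split}(3) leads from finite models of kind 0 to finite models of kind 3.

For (3), let $T(S)$ be the set of families $(\mathcal N_C)_{C\subseteq\AG}$, with $\mathcal N_C\subseteq\mathcal P(S)$, that meet the conditions imposed by Definition \ref{def:alpha} at one state of an $X$-model. For $g:S\to S'$, let $Tg$ replace $\mathcal N_C$ by $\{Y\subseteq S'\mid g^{-1}[Y]\in\mathcal N_C\}$. If $W$ is the least element of $\mathcal N_\emptyset$, the new least element is $g[W]$. All conditions are preserved, because preimages commute with intersections and $W\subseteq g^{-1}[g[W]]$. So $T$ is a functor, and its labeled coalgebras are the $X$-models of kind 7. The modality $\clo{C}$ is given by the monotone predicate lifting $Y\mapsto\{\mathcal N\mid Y\in\mathcal N_C\}$. The cited result now applies to kind 7.
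\end{proof}

Item (1), restricted to $\phi\in\Phi$ and $i\leq6$, is the main theorem of \cite{CJ25}.

\subsection{The cost of the equivalence}

\begin{definition}[Cost]
Let $\mathrm{cost}^i_X(N)$ be the least $\ell$ such that every formula of $\Phi^+$ satisfiable in an $X$-model of kind 0 with at most $N$ states is satisfiable in an $X$-model of kind $i$ of size at most $\ell$.
\end{definition}

\begin{theorem}[The cost of the equivalence]\label{thm:main}
Fix $n\geq2$ and $X\in\ES$.
\begin{enumerate}[label=(\arabic*)]
\item $\mathrm{cost}^7_X(N)=N$.
\item Let $i\in\{1,2\}$. If $X\notin\{\pI\pD,\pS\pI\pD\}$, then $\mathrm{cost}^i_X(N)=\Theta(N)$. Otherwise, $\mathrm{cost}^i_X(N)$ is
\[
\Omega\big(2^{N/2}N^{-1/4}\big)\quad\text{and}\quad O\big(N^2(n-2+\sqrt2)^N\big).
\]
\item Let $i\in\{3,4,5,6\}$. Then $\mathrm{cost}^i_X(N)$ is
\[
\begin{cases}
\Theta(NB)&\text{if }X\in\{\epsilon,\pS\},\\
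\Theta(N^{n-1}B)&\text{if }X\in\{\pD,\pS\pD\},\\
\Omega(B^n)\text{ and }O(NB^n)&\text{if }X\in\{\pI,\pS\pI\},\\
\Theta(B^n)&\text{if }X\in\{\pI\pD,\pS\pI\pD\}.
\end{cases}
\]
\end{enumerate}
For each upper bound, one pointed model agrees with the given pointed model on all of $\Phi^+$. The lower bounds already hold for formulas of $\Phi$ of modal depth one.
\end{theorem}

\begin{proof}
Item (1) follows from Theorem \ref{thm:alpha} and Fact \ref{fact:chi}. By Fact \ref{fact:CJ}(2), it remains to consider kinds 1, 3 and 5.

A $k$-fold splitting of a model with at most $N$ states has at most $kN$ states. By Lemma \ref{lem:inv}, its state $(s,1)$ satisfies the same formulas as $s$. So Theorems \ref{thm:linear}, \ref{thm:IDupper} and \ref{thm:clearupper} give the upper bounds for kinds 1 and 3. For kind 5, unravel the clear model just obtained. The successors of $\pi$ correspond to the pairs $(\sigma,t)$ with $t\in\out(h(\pi),\sigma)$. In a clear model, $t$ determines $\sigma$. Hence the branching is at most the number of states of the clear model.

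An $\pS\pI\pD$-system is an $X$-system for every $X$. So Fact \ref{fact:chi} and Theorems \ref{thm:IDlower} and \ref{thm:clearlower} give the lower bounds for kinds 1 and 3. Theorem \ref{thm:clearlower} counts successors of a single state, and tree-like models are clear, so its bounds hold for kind 5 as well.
\end{proof}

\section{Conclusion}\label{sec:end}

The seven kinds of models of Chen and Ju, together with alpha neighborhood models, validate the same formulas even in languages with fixed points and perfect-recall strategies. They differ greatly in size. For a fixed number $n\geq2$ of agents, clear models may require exponentially many states under all eight sets of assumptions. Single-coalition-first models do so exactly when independence and determinism are both required.

Two entries of Table \ref{tab} are not tight. For clear and tree-like $\pI$- and $\pS\pI$-models, the bounds differ by a factor of order $N$. For single-coalition-first $\pI\pD$- and $\pS\pI\pD$-models, they differ by a polynomial factor when $n=2$. When $n\geq3$, we know only that the base of the exponential lies between $\sqrt2$ and $n-2+\sqrt2$, and we do not know whether it must grow with $n$.

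Our finite constructions preserve what coalitions can force, but they need not preserve actual powers. It remains to find the corresponding costs for languages that can express actual powers, such as STIT languages.

\end{document}
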